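# Penalty Thresholds for Anytime Feasibility in Separable Convex Optimization with Coupling Inequality Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies a network of agents that minimize a separable convex cost under convex inequality constraints, each involving a clique of the communication graph. We ask how large the parameter of an $\ell_1$ penalty must be for its subgradient flow to stay feasible at all times, and how this compares with the value that makes the penalty exact. We take the worst case over problems with $1$-Lipschitz data whose feasible set lies within $\ell_\infty$-distance one of a Slater point with margin $s\le 1/2$. We compute the threshold for exactness on every graph and bound the threshold for feasibility in terms of volume growth. On large $D$-dimensional lattices with diagonal neighbors, for $D\ge2$ and small $s$, the two thresholds have orders $s^{-(D+1)}$ and $s^{-1-D(D+3)/4}$. The gap requires constraints on three agents: with two, it shrinks to a factor of order $\log^{D/2}(1/s)$. On certain bounded-degree graphs with $n$ agents and a fixed small margin, the first threshold is bounded while the second grows almost like $\sqrt n$.**

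## I. Introduction

Continuous-time algorithms for network optimization commonly handle inequality constraints by projection or by penalization. Projection keeps the state feasible, which matters when the algorithm drives a physical system, but it treats all active constraints jointly. An $\ell_1$ penalty treats each constraint separately, but the agents must agree on a parameter $\kappa$ in advance. For large $\kappa$, the two dynamics have the same trajectories from feasible initial states. Our objective is to find out how large $\kappa$ has to be for this, whether it must grow with the network, and whether a value that guarantees the correct minimizers is enough.

*Literature Review.* Niederländer and Cortés [1] introduce both dynamics for separable programs whose constraints are supported on cliques. They analyze the projected dynamics by embedding it in the penalized one. The threshold in [1, Lemma 5.5] is the Euclidean length of the normal component of the flow. That length is unchanged when the constraints are rescaled, whereas the necessary $\kappa$ is not, so a valid threshold must involve a quantitative constraint qualification. The journal version [2] shows that a suitable $\kappa$ exists for each trajectory. Feasibility of penalized flows under a global parameter is also studied in [3].

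A penalty is exact once $\kappa$ exceeds the optimal multipliers [4]. The standard Slater estimate [5] bounds their sum, and gives $n/s$ in our normalization. The work [6] computes such a bound distributedly, and [7] bounds multipliers under linear independence of the active constraints. Sensitivity estimates that do not depend on the network size are known for smooth network flow problems [8] and under uniform second-order and linear independence conditions [9]. These results concern optimal points. We are not aware of earlier sharp bounds for the multipliers that occur along a trajectory.

Three of our tools adapt known ideas. Weighted energy estimates are the classical route to max-norm bounds for orthogonal projections [10]. Measuring decay in a metric adapted to the problem is due to Agmon [11]. Reading two-variable constraints as arcs of a flow network is standard [12].

*Statement of Contributions.* We consider the normalized class of Section III, which has Slater margin $s$ and no equality constraints. We give an exact formula, valid on every graph, for the least $\kappa$ that guarantees correct minimizers (Theorem 4.2). We then bound the least $\kappa$ that guarantees feasible trajectories (Theorems 5.1 and 5.3). For $D\ge2$ and small $s$, these bounds are attained up to constants on sufficiently large $D$-dimensional lattices with diagonal neighbors (Theorem 6.3):

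| Requirement | Worst-case order of $\kappa$ |
|---|---|
| Correct minimizers | $s^{-(D+1)}$ |
| Feasible trajectories, at most two agents per constraint | $s^{-(D+1)}\log^{D/2}(1/s)$ |
| Feasible trajectories, three or more agents per constraint allowed | $s^{-1-D(D+3)/4}$ |

The last exponent is quadratic in the dimension. Finally, we construct bounded-degree graphs on which a fixed $\kappa$ is exact at every network size, although no fixed $\kappa$ keeps the trajectories feasible (Theorem 6.4). The upper bounds need no differentiability, strong convexity or linear independence.

## II. Preliminaries

We write $e_i$ for the coordinate vectors, $\mathbb 1$ for the vector of ones, and $[a]^+=\max\{0,a\}$. For $s\in(0,1)$, let $\theta_s=(1-s)/(1+s)$. Since $s^{-1}\log(1/\theta_s)$ is increasing and tends to $2$ as $s\to0$,

$$\tfrac13\le\theta_s\le e^{-2s},\qquad \theta_s^{1/s}\ge\tfrac19\qquad\text{for } 0<s\le\tfrac12. \tag{1}$$

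### A. Graphs and Volume Growth

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ vertices, graph distance $d$, and closed balls $B(i,\rho)$. Define

$$Z(\beta)=\max_{o\in\mathcal V}\sum_{i\in\mathcal V}e^{-\beta d(o,i)}.$$

The graph has *growth* $(C,D)$, with $D\ge1$, if $|B(i,\rho)|\le C(1+\rho)^D$ for all $i$ and $\rho\geq0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $(C,D)$. Summation by parts gives $Z(\beta)\lesssim\beta^{-D}$ for $\beta\le1$.

The lattice $\mathbb L_N^D$ has vertex set $\{1,\dots,N\}^D$, with $i$ and $j$ adjacent when $\|i-j\|_\infty=1$. It has growth $(2^D,D)$.

### B. Convex Analysis and Subgradient Flows

We use the following standard facts [13]. Let $g_k:\mathbb R^n\to\mathbb R$ be finitely many convex functions that are all negative at some point, and let $G=\{x\mid g_k(x)\le0\ \forall k\}$. The normal cone $N_G(x)$ consists of the sums $\sum_k\nu_k\gamma_k$ over the active constraints, with $\nu_k\ge0$ and $\gamma_k\in\partial g_k(x)$. For $x\in G$, the subdifferential of $\kappa\sum_k[g_k]^+$ consists of the same sums with $\nu_k\le\kappa$. If $v$ is the projection of $\xi$ onto the tangent cone $T_G(x)$, then $\xi-v\in N_G(x)$ and $\langle\xi-v,v\rangle=0$.

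If $\Phi$ is proper, lower semicontinuous and convex, then $\dot x\in-\partial\Phi(x)$ has exactly one solution from each point at which $\partial\Phi$ is nonempty. The distance between two solutions is nonincreasing [14].

## III. Problem Statement

Agent $i\in\mathcal V$ controls $x_i\in\mathbb R$, and the network solves

$$\min_{x\in G}\ f(x)=\sum_{i\in\mathcal V}f_i(x_i),\qquad G=\{x\mid g_k(x)\le0\ \forall k\}. \tag{2}$$

Throughout, $0<s\le1/2$ and $\theta=\theta_s$. The class $\mathcal P(\mathcal G,s)$ consists of the problems (2) such that:

- (A1) each $f_i$ is convex and $1$-Lipschitz;
- (A2) each $g_k$ is convex, is $1$-Lipschitz for $\|\cdot\|_\infty$, and depends only on the agents in a clique $U_k$ of $\mathcal G$;
- (A3) there is $x^\circ$ with $g_k(x^\circ)\le-s$ for all $k$ and $\|x-x^\circ\|_\infty\le1$ for all $x\in G$.

The unit constants are a normalization. With $L$-Lipschitz costs, margin $\sigma$ and radius $\rho$, one takes $s=\sigma/\rho$ and multiplies the thresholds below by $L$.

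Without equality constraints, the two dynamics of [1] are

$$\dot x\in-\partial\Big(f+\kappa\sum_k[g_k]^+\Big)(x), \tag{3}$$

$$\dot x\in\big\{\operatorname{proj}_{T_G(x)}\xi\ \big|\ \xi\in-\partial f(x)\big\}. \tag{4}$$

Remark 5.4 discusses equality constraints. The solutions of (4) are those of $\dot x\in-\partial f(x)-N_G(x)$ [1, Theorem 2.1]. Both dynamics therefore have unique solutions, and a solution of (3) agrees with that of (4) for as long as it has remained in $G$.

**Definition 3.1** (Penalty thresholds)**.** A parameter $\kappa$ is *statically exact* for (2) if the minimizers of $f+\kappa\sum_k[g_k]^+$ are precisely the solutions of (2). It is *dynamically exact* if every solution of (3) that starts in $G$ remains in $G$. We denote by $\kappa_{\rm stat}$ and $\kappa_{\rm dyn}$ the infima of the parameters that have the respective property for all problems in $\mathcal P(\mathcal G,s)$. We define $\kappa_{\rm dyn}^{(2)}$ likewise, using only problems with $|U_k|\le2$ for all $k$.

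If $\nu$ is a Lagrange multiplier of (2), every $\kappa>\|\nu\|_\infty$ is statically exact [4]. Conversely, a solution of (2) that minimizes the penalized function has a multiplier with $\|\nu\|_\infty\le\kappa$. If $\kappa$ is dynamically exact, the solutions of (2) are equilibria of (3), so every larger parameter is statically exact. Hence $\kappa_{\rm stat}\le\kappa_{\rm dyn}$.

## IV. Multipliers and the Static Threshold

Fix a problem in $\mathcal P(\mathcal G,s)$, a point $x\in G$, and a vector $\xi$ with $\|\xi\|_\infty\le1$. Define the *velocity* $v=\operatorname{proj}_{T_G(x)}\xi$, the *reaction* $r=\xi-v$, and $u=x-x^\circ$. Omitting zero multipliers, we can write

$$r=\sum_k\nu_k\gamma_k,\qquad \nu_k>0,\quad\|\gamma_k\|_1\le1,\quad\langle\gamma_k,u\rangle\ge s,\quad\langle\gamma_k,v\rangle=0, \tag{5}$$

where $\gamma_k\in\partial g_k(x)$ is supported in $U_k$. Indeed, $\langle\gamma_k,u\rangle\ge g_k(x)-g_k(x^\circ)\ge s$ for active $k$. The numbers $\nu_k\langle\gamma_k,v\rangle$ are nonpositive and sum to zero, so they all vanish.

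If $\nu_k\le K$ in every decomposition (5), then each solution of (4) solves (3) for $\kappa\ge K$, and so $\kappa_{\rm dyn}\le K$. We begin with a weighted form of the Slater estimate.

**Lemma 4.1** (Weighted multiplier bounds)**.** *In any decomposition (5),*

- *(i) $\nu_k\le s^{-1}\sum_i\theta^{d(i,U_k)}|r_i|$ for every $k$;*
- *(ii) if $w\in\mathbb R^n_{>0}$ satisfies $w_i\le e^sw_j$ for all neighbors $i,j$, then*

$$\sum_k\nu_k\max_{i\in U_k}w_i\le\frac4s\sum_iw_i|r_i|.$$

*Proof.* Let $w$ be any positive vector, with maximum $w_k^+$ and minimum $w_k^-$ on $U_k$. Put $a=\sum_i[\gamma_{k,i}u_i]^+$ and $b=\sum_i[-\gamma_{k,i}u_i]^+$. Then $a-b\ge s$ and $a+b\le1$, and

$$\sum_i\gamma_{k,i}u_iw_i\ge aw_k^--bw_k^+=(a-b)\frac{w_k^++w_k^-}2-(a+b)\frac{w_k^+-w_k^-}2 .$$

Multiplying by $\nu_k$ and summing over $k$ gives

$$\sum_k\nu_k\,\frac{(1+s)w_k^--(1-s)w_k^+}{2}\le\sum_iw_i|r_i|. \tag{6}$$

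For (i), take $w_i=\theta^{d(i,U_k)}$. On every clique the minimum of $w$ is at least $\theta$ times the maximum, so all terms on the left of (6) are nonnegative. The $k$th term equals $s\nu_k$.

For (ii), we have $w_k^-\ge(1-s)w_k^+$. The fraction in (6) is therefore at least $s(1-s)w_k^+/2\ge sw_k^+/4$. ∎

**Theorem 4.2** (Static threshold)**.** *For every $\mathcal G$ and $0<s\le1/2$,*

$$\kappa_{\rm stat}=\frac1s\,\max_{U\text{ clique}}\ \sum_{i\in\mathcal V}\Big(\frac{1-s}{1+s}\Big)^{d(i,U)}. \tag{7}$$

*Proof.* At a solution of (2), some $\xi\in-\partial f(x)$ lies in $N_G(x)$. Then $v=0$, $|r_i|\le1$, and $\nu$ is a Lagrange multiplier. Lemma 4.1(i) gives the upper bound.

For the lower bound, fix a clique $U$ and $\sigma\in(s,1)$. Put $w_i=\theta_\sigma^{d(i,U)}$ and $S=\sum_iw_i$. Give each $i\notin U$ a parent $\pi(i)$, a neighbor one step closer to $U$. Starting from the leaves, define

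$$m_i=1+\theta_\sigma\sum_{j:\pi(j)=i}m_j .$$

Then $\sum_{i\in U}m_i=S$. Set

$$\gamma_i=\tfrac{1+\sigma}2e_i-\tfrac{1-\sigma}2e_{\pi(i)}\quad(i\notin U),\qquad\gamma_*=\frac\sigma S\sum_{i\in U}m_ie_i .$$

Consider the cost $f(x)=-\sum_ix_i$, with the constraints $\langle\gamma,x\rangle\le s$ for these vectors and $|x_i|\le1$ for all $i$. This problem belongs to $\mathcal P(\mathcal G,s)$, with $x^\circ=0$.

At $x^*=(s/\sigma)\mathbb 1$, the linear constraints are active and the bounds are not. The recursion for $m_i$ gives

$$\mathbb 1=\frac S\sigma\gamma_*+\sum_{i\notin U}\frac{2m_i}{1+\sigma}\gamma_i,$$

so $x^*$ is optimal. Since $\langle\gamma_i,w\rangle=0$ for $i\notin U$ and $\langle\gamma_*,w\rangle=\sigma$, every multiplier vector has $\nu_*=S/\sigma$. Thus $\kappa_{\rm stat}\ge S/\sigma$, and we let $\sigma\downarrow s$. ∎

When $U$ is a single agent, this construction uses at most two agents per constraint. Replacing a clique by one of its members multiplies the sum in (7) by at least $\theta$. Hence $\kappa^{(2)}_{\rm dyn}\ge\theta\kappa_{\rm stat}$.

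## V. Upper Bounds on the Dynamic Threshold

Away from equilibrium, the reaction $r=\xi-v$ can have large entries, because a Euclidean projection need not be bounded in $\ell_\infty$ uniformly in $n$. This section controls that amplification.

### A. General Constraints

The vectors $v$ and $r$ are orthogonal. We show that they remain nearly orthogonal under a weight that decays away from a given agent. To obtain the sharp decay rate, we keep the weight constant around agents that move much faster than their surroundings.

**Theorem 5.1** (Dynamic threshold)**.** *Let $0<s\le1/2$ and*

$$\alpha=\min\Big\{\frac s2,\ \frac1{40}\sqrt{\frac{s}{Z(s/2)}}\Big\}.$$

*Every decomposition (5) satisfies*

$$\|v\|_\infty\le\sqrt{2Z(\alpha/2)},\qquad\|\nu\|_\infty\le\frac6s\sqrt{Z(s)\,Z(\alpha/2)}. \tag{8}$$

*The second bound therefore holds for $\kappa_{\rm dyn}$. If $\mathcal G$ has growth $(C,D)$, then $\kappa_{\rm dyn}\lesssim s^{-1-D(D+3)/4}$.*

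*Proof.* If $v=0$, Lemma 4.1(ii) with $w_i=e^{-sd(o,i)}$ and $o\in U_k$ gives $\nu_k\le4Z(s)/s$, which implies (8). Assume $v\ne0$, and fix an agent $o$.

*Step 1: fast agents are sparse along paths.* Put

$$E_i=\sum_je^{-sd(i,j)}v_j^2>0,$$

and call $i$ *fast* if $v_i^2>25sE_i$. Consider a simple path with $\ell=\lfloor1/s\rfloor$ edges, and let $S$ be the sum of $v_j^2$ over its vertices. Each vertex $i$ of the path has $E_i\ge S/e$, so fewer than $e/(25s)$ of them are fast. The number of its edges with a fast endpoint is thus less than $2e/(25s)<1/(4s)\le\ell/2$.

*Step 2: the weight.* Give an edge length $0$ if it has a fast endpoint, and length $1$ otherwise. Let $\tilde d$ be the resulting path pseudometric. Cutting a minimizing simple path into pieces with $\ell$ edges, we obtain from Step 1

$$\tfrac12\big(d(o,i)-1/s\big)\le\tilde d(o,i)\le d(o,i).$$

Since $\alpha\le s/2$, the weight $\omega_i=e^{-\alpha\tilde d(o,i)}$ satisfies

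$$e^{-\alpha d(o,i)}\le\omega_i\le e^{1/4}e^{-\alpha d(o,i)/2}. \tag{9}$$

It changes by a factor of at most $e^\alpha$ across an edge, and it is constant on every clique that contains a fast agent. Write $\langle a,b\rangle_\omega=\sum_i\omega_ia_ib_i$, with norm $\|\cdot\|_\omega$.

*Step 3: near orthogonality.* Let $\omega_k^-$ be the minimum of $\omega$ on $U_k$. Because $\langle\gamma_k,v\rangle=0$,

$$\langle r,v\rangle_\omega=\sum_k\nu_k\sum_{i\in U_k}\gamma_{k,i}(\omega_i-\omega_k^-)v_i .$$

Cliques that contain a fast agent contribute nothing. On the others, $0\le\omega_i-\omega_k^-\le\alpha\omega_i$ and $|v_i|\le5\sqrt{sE_i}$.

The vector $w_i=\omega_i\sqrt{E_i}$ changes by a factor of at most $e^{\alpha+s/2}\le e^s$ across an edge. Lemma 4.1(ii) then gives

$$|\langle r,v\rangle_\omega|\le5\alpha\sqrt s\sum_k\nu_k\max_{i\in U_k}w_i\le\frac{20\alpha}{\sqrt s}\sum_i\omega_i\sqrt{E_i}\,|r_i| .$$

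Moreover,

$$\sum_i\omega_iE_i\le\sum_j\omega_jv_j^2\sum_ie^{-(s-\alpha)d(i,j)}\le Z(s/2)\,\|v\|_\omega^2 .$$

By the Cauchy–Schwarz inequality and the choice of $\alpha$, we conclude that $|\langle r,v\rangle_\omega|\le\frac12\|r\|_\omega\|v\|_\omega$.

*Step 4: the bounds.* Since $\xi=v+r$,

$$\|\xi\|_\omega^2\ge\|v\|_\omega^2+\|r\|_\omega^2-\|v\|_\omega\|r\|_\omega\ge\tfrac34\max\{\|v\|_\omega^2,\|r\|_\omega^2\}.$$

By (9), $\|\xi\|_\omega^2\le e^{1/4}Z(\alpha/2)$. Both $\|v\|_\omega^2$ and $\|r\|_\omega^2$ are therefore at most $2Z(\alpha/2)$. As $\omega_o=1$, this bounds $|v_o|$.

For a constraint $k$, choose $o\in U_k$. Lemma 4.1(ii) gives

$$\nu_k\le\frac4s\sum_ie^{-sd(o,i)}|r_i|. \tag{10}$$

By Cauchy–Schwarz and the lower bound in (9), this sum is at most $\sqrt{Z(s)}\,\|r\|_\omega$. This proves (8).

Under growth $(C,D)$, we have $\alpha\gtrsim s^{(D+1)/2}$. Hence $Z(s)Z(\alpha/2)\lesssim s^{-D-D(D+1)/2}=s^{-D(D+3)/2}$. ∎

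**Corollary 5.2** (Size-independent parameters)**.** *For a family of graphs, the following are equivalent:*

- *(i) $\kappa_{\rm dyn}$ is bounded over the family for every $s\in(0,1/2]$;*
- *(ii) $\kappa_{\rm stat}$ is bounded over the family for every $s\in(0,1/2]$;*
- *(iii) $Z(\beta)$ is bounded over the family for every $\beta>0$.*

*Proof.* Statement (i) implies (ii) because $\kappa_{\rm stat}\le\kappa_{\rm dyn}$. Statement (ii) implies (iii) by (7), since $\theta_s\to1$ as $s\to0$. Statement (iii) implies (i) by Theorem 5.1. ∎

Theorem 6.4 will show that (i) and (ii) are not equivalent for a single fixed margin.

### B. Constraints on Two Agents

For pairwise constraints, the two thresholds are much closer. This case covers every problem on a triangle-free graph.

**Theorem 5.3** (Pairwise constraints)**.** *For every $\mathcal G$ and $0<s\le1/2$, we have $\kappa_{\rm dyn}^{(2)}\le83s\,\kappa_{\rm stat}^2$. If $\mathcal G$ has growth $(C,D)$, then*

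$$\kappa_{\rm dyn}^{(2)}\lesssim s^{-(D+1)}\log^{D/2}(1/s).$$

*Proof.* Consider a decomposition (5) with all $|U_k|\le2$, and let $V=\|v\|_\infty$. Whenever $U_k=\{i,j\}$ and $J=\nu_k\gamma_{k,i}v_i>0$, draw an arc from $i$ to $j$ carrying flow $J$. Since $\langle\gamma_k,v\rangle=0$ for all $k$, the net outflow at $i$ is $r_iv_i=\xi_iv_i-v_i^2$.

*Step 1: directed paths are short.* On an arc from $i$ to $j$, we have $\nu_k\gamma_k=J(e_i/v_i-e_j/v_j)$. Put $y_i=u_i/v_i$, so that $|y_i|\le1/|v_i|$. The inequality $\langle\gamma_k,u\rangle\ge s\|\gamma_k\|_1$ gives

$$y_i-y_j\ge s\Big(\frac1{|v_i|}+\frac1{|v_j|}\Big)\ge\max\Big\{s(|y_i|+|y_j|),\ \frac{2s}V\Big\}.$$

Thus $y$ decreases along each arc by at least $2s/V$. While $y$ is positive, it is multiplied by at most $\theta$ at each step. While it is negative, its modulus is multiplied by at least $1/\theta$.

A directed path from $j$ to $i$ consequently has

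- at most $1+\log(V/|v_j|)/\log(1/\theta)$ vertices with $y\ge1/V$;
- at most $1+1/s$ vertices with $|y|<1/V$;
- at most $1+\log(V/|v_i|)/\log(1/\theta)$ vertices with $y\le-1/V$.

It also has at least $d(i,j)+1$ vertices. By (1), the existence of such a path implies

$$|v_i||v_j|\le V^2\theta^{\,d(i,j)-2-1/s}\le81V^2\theta^{d(i,j)}. \tag{11}$$

*Step 2: conservation of flow.* Given $H\subset\mathcal V$, let $H'$ be the set of agents outside $H$ from which a directed path reaches $H$. No arc enters $H\cup H'$, so the net outflow of this set is nonnegative. Hence

$$\sum_{i\in H}(v_i^2-|v_i|)\le\sum_{j\in H'}\min\{1,|v_j|\}. \tag{12}$$

Take $H=\{i\}$ with $|v_i|=V$. Then (7), (11) and (12) give $V\le1+81s\kappa_{\rm stat}$. Since $s\kappa_{\rm stat}\ge1$, we get $\|r\|_\infty\le83s\kappa_{\rm stat}$. Lemma 4.1(i) now proves the first claim.

*Step 3: polynomial growth.* Under growth $(C,D)$, Step 2 gives $V\lesssim s^{-D}$. Fix $k$ and $o\in U_k$, and put $\rho=6Ds^{-1}\log(1/s)$. Apply (12) to $H=\{i\in B(o,\rho)\mid|v_i|\ge2\}$.

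If $j\in H'$ and $d(o,j)>2\rho$, then $d(j,H)\ge d(o,j)/2$. By (1) and (11), $|v_j|\le41V^2e^{-sd(o,j)}$. Therefore

$$\tfrac12\sum_{i\in H}v_i^2\le|B(o,2\rho)|+41V^2e^{-s\rho}Z(s/2)\lesssim\rho^D .$$

It follows that $\sum_{i\in B(o,\rho)}r_i^2\lesssim\rho^D$. Splitting the sum in (10) at radius $\rho$, we obtain

$$s\nu_k\lesssim\sqrt{Z(2s)\rho^D}+(1+V)e^{-s\rho/2}Z(s/2)\lesssim s^{-D}\log^{D/2}(1/s).\qquad∎$$

*Remark* 5.4 (Equality constraints). With constraints $Ax=b$, the dynamics of [1] replace $-\partial f(x)$ by $F(x,\mu)=-A^\top(Ax-b+\mu)-\partial f(x)$ and add $\dot\mu=Ax-b$. Our estimates for (5) are homogeneous in $\xi$. A projected trajectory on $[0,T]$ therefore solves the penalized dynamics once $\kappa$ is at least the multiplier bound in (8) times the supremum of $\|\xi\|_\infty$, $\xi\in F(x,\mu)$, along the trajectory.

Suppose that the absolute row and column sums of $A$, $\|Ax^\circ-b\|_\infty$ and $\|\mu(0)\|_\infty$ are bounded independently of $n$. Then $\|Ax-b\|_\infty$ is bounded on $G$, and that supremum is $O(1+T)$, also independently of $n$. •

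## VI. Worst-Case Networks

We now construct problems that attain these bounds. The construction gathers the work done by the costs over a large region and releases it in one small region.

### A. From Force Systems to Optimization Problems

In this section $s\le1/8$, $\sigma=2s$, and $\vartheta=\theta_\sigma\ge3/5$. A *force system* consists of a vector $v\in\mathbb R^n$ and finitely many nonzero vectors $p_k$, each supported on a clique, such that

$$\langle p_k,\mathbb 1\rangle\ge\sigma\|p_k\|_1,\qquad\langle p_k,v\rangle=0,\qquad\xi:=v+\sum_kp_k\in[-1,1]^n. \tag{13}$$

**Lemma 6.1** (Realization)**.** *Suppose that some vector $w$ is orthogonal to all the $p_k$ of a force system except exactly one, $p_*$. Then there are a problem in $\mathcal P(\mathcal G,s)$ and a feasible initial state from which the solution of (3) leaves $G$ for every $\kappa<\langle p_*,\mathbb 1\rangle/\sigma$. The coupling constraints have the same supports as the $p_k$.*

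*Proof.* Take $f(x)=-\langle\xi,x\rangle$, the bounds $|x_i|\le1$, and

$$g_k(x)=\sigma\frac{\langle p_k,x\rangle}{\langle p_k,\mathbb 1\rangle}-s .$$

Conditions (A1)–(A3) hold with $x^\circ=0$. Along $x(t)=\frac12\mathbb 1+tv$, for small $t$, all $g_k$ vanish and the bounds are inactive. Since $\xi-v=\sum_kp_k\in N_G(x(t))$, this curve solves (4).

If the solution of (3) from $\frac12\mathbb 1$ stays in $G$, it coincides with this curve for small $t$. Then $\sum_kp_k=\sum_k\nu_k\nabla g_k$ with $0\le\nu_k\le\kappa$. Pairing with $w$ gives $\nu_*=\langle p_*,\mathbb 1\rangle/\sigma$, so $\kappa$ is at least this value. ∎

Because $G$ is closed and solutions depend continuously on the initial state, feasibility is also lost from some strictly feasible initial states.

We say that agent $i$ *sends power* $p_{k,i}v_i$ through $p_k$, and receives power when this number is negative. By (13), $\xi_iv_i$ equals $v_i^2$ plus the net power that $i$ sends. We use two kinds of moving agents:

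- A *passive* agent receives $v_i^2$ more than it sends, and so has $\xi_i=0$.
- A *source* agent has $0<v_i\le1/2$ and sends $v_i^2$ more than it receives, and so has $\xi_i=2v_i\le1$.

Unused agents have $v_i=\xi_i=0$.

A *gear* from $i$ to a neighbor $j$ with power $J>0$ is the vector $p=J(e_i/v_i-e_j/v_j)$. It is orthogonal to $v$. Direct substitution shows that it satisfies the first condition of (13) in each of the cases

$$0<v_i\le\vartheta v_j,\qquad v_i>0>v_j,\qquad\vartheta v_i\le v_j<0. \tag{14}$$

### B. A Transmission Network

Fix an even integer $R\in[1/\sigma,2/\sigma]$. By (1), $\vartheta^R\ge1/81$. Let $Q$ be a rooted tree of height at most $R$, and write $|q|$ for the depth of a vertex $q$. Put

$$M=\sum_{q\in Q}\vartheta^{2|q|},\qquad\delta=\sqrt{R/M}.$$

The number $M$ lies between $81^{-2}\,\#Q$ and $\#Q$. We use copies of $Q$ in two ways.

In a *source cell*, the velocities are $v_q=\frac12\vartheta^{|q|}$. Each agent sends to its parent, through a gear, the sum of $v^2$ over its subtree. The root sends $M/4$ out of the cell. All its agents are source agents.

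In a *brake cell* of speed $V$, the velocities are $v_q=-V\vartheta^{|q|}$. Each agent receives from its parent, through a gear, the sum of $v^2$ over its subtree. The root receives $MV^2$ from outside the cell. All its agents are passive. The gears in both cells satisfy (14).

Given a finite rooted tree $\mathcal T$, define a graph $\mathcal N(\mathcal T,Q)$ as follows. Each node $a\in\mathcal T$ has a source cell, a brake cell with root $b_a$, and a *hub* $h_a$ adjacent to the roots of both cells. If $a$ has a parent $a'$, it also has a *rod* of agents $a_1,\dots,a_{R-1}$. Here $h_a,a_1,\dots,a_{R-1},h_{a'}$ is a path, and $a_1$ is also adjacent to $b_a$.

By (14), positive velocities must increase geometrically along a chain of gears. The triangle $\{h_a,a_1,b_a\}$ lets us reset the velocity while losing only a small fraction of the power.

**Proposition 6.2** (Long-range transmission)**.** *Let $\eta=1/162$ and $\Lambda=1+9/\eta^2$, and assume $\Lambda\delta\le1/2$. If $\mathcal G$ contains $\mathcal N(\mathcal T,Q)$ as a subgraph, then*

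$$\kappa_{\rm dyn}\ge\frac M{6s}\Big(\sum_{a\in\mathcal T}(1-\Lambda\delta)^{|a|}\Big)^{1/2}. \tag{15}$$

*The bound is realized with linear costs and at most three agents per constraint.*

*Proof.* We assign velocities and powers from the leaves of $\mathcal T$ to its root, making all hubs and rod agents passive. Let $P_a\ge M/4$ be the total power that $h_a$ receives from its source cell and from the rods of its children. Give $h_a$ the velocity

$$W_a=\sqrt{\delta P_a/R}.$$

Then $W_a^2\ge1/(4\delta)\ge1$. The gear from the source root, whose velocity is $1/2$, to $h_a$ therefore satisfies (14).

Suppose $a$ has a parent $a'$. Give the rod agent $a_l$ the velocity $\frac12\vartheta^{R-l}W_a$, which lies in $[\eta W_a,W_a]$. Give the brake cell the speed $V_a=3P_a/(\eta MW_a)$.

The hub and the rod together retain at most $RW_a^2=\delta P_a$, and the brake cell absorbs $MV_a^2=9\delta P_a/\eta^2$. Put $J_a=P_a-W_a^2$, and introduce the force

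$$p=\frac{J_a}{W_a}\,e_{h_a}-\frac{J_a-MV_a^2}{v_{a_1}}\,e_{a_1}+MV_a\,e_{b_a}.$$

It takes power $J_a$ from the hub, gives $MV_a^2$ to the brake cell, and gives the rest to $a_1$. In particular, it is orthogonal to $v$. Its only negative entry has modulus at most $P_a/(\eta W_a)=MV_a/3$. Hence $\langle p,\mathbb 1\rangle\ge\frac12\|p\|_1\ge\sigma\|p\|_1$.

Gears pass the remaining power along the rod. They deliver at least $(1-\Lambda\delta)P_a\ge P_a/2$ to $h_{a'}$, so all transmitted powers are positive. The gears inside the rod satisfy (14) by construction. So does the last one, because $P_{a'}\ge P_a/2$ implies $\frac12\vartheta W_a\le\vartheta W_{a'}$.

By induction, the root $0$ of $\mathcal T$ satisfies

$$P_0\ge\frac M4\sum_{a\in\mathcal T}(1-\Lambda\delta)^{|a|}.$$

Let $p_*$ be a gear from $h_0$ to $b_0$ with power $J_0=P_0-W_0^2\ge P_0/2$, and give this last brake cell the speed $V_0=\sqrt{J_0/M}$. This completes a force system, and

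$$\langle p_*,\mathbb 1\rangle\ge J_0/V_0=\sqrt{MJ_0}. \tag{16}$$

Let $w$ equal $v$ on the last brake cell and zero elsewhere. It is orthogonal to every force except $p_*$. Lemma 6.1 and (16) give (15). ∎

### C. Sharpness of the Thresholds

**Theorem 6.3** (Lattices)**.** *For each integer $D\ge2$, there are $s_D,C_D>0$ with the following property. If $s\le s_D$ and $N\ge C_Ds^{-(D+1)/2}$, then on $\mathbb L_N^D$,*

$$\kappa_{\rm stat}\asymp s^{-(D+1)},\qquad\kappa_{\rm dyn}^{(2)}\asymp s^{-(D+1)}\log^{D/2}(1/s),\qquad\kappa_{\rm dyn}\asymp s^{-1-D(D+3)/4}.$$

*The last order is attained with at most three agents per constraint.*

*Proof.* The upper bounds follow from Theorems 4.2, 5.3 and 5.1. A ball of radius $1/s$ contains $\gtrsim s^{-D}$ agents, so (1) and (7) give the static lower bound.

*Embedding.* Let $Q$ be a shortest-path tree of the cube $\{1,\dots,R/2-1\}^D$, rooted at $\mathbb 1$. Then $M\asymp s^{-D}$ and $\delta\asymp s^{(D-1)/2}$, so $\Lambda\delta\le1/2$ for small $s$.

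Let $\mathcal T=\{0,\dots,H\}^D$. The parent of $a\ne0$ is $a-e_j$, where $j$ is the index of the first nonzero coordinate of $a$. Place the hub at $Ra$, the source cell at $Ra+Q$, the brake cell at $Ra-Q$, and the rod agent $a_l$ at $Ra-le_j$.

These agents are distinct. Modulo $R$, the coordinates of source agents lie in $[1,R/2-1]$, and those of brake agents lie in $[R/2+1,R-1]$. Each hub and rod agent has a coordinate divisible by $R$, since $D\ge2$. Different rods occupy the interiors of different edges of the coarse grid $R\mathbb Z^D$.

All the required adjacencies hold. In particular, $\{Ra,\,Ra-e_j,\,Ra-\mathbb 1\}$ is a triangle. Thus a translate of $\mathcal N(\mathcal T,Q)$ fits in $\mathbb L_N^D$ when $N\ge(H+1)R$.

*Three agents per constraint.* Take $H=\lfloor1/(\Lambda\delta)\rfloor$, so that $(H+1)R\lesssim s^{-(D+1)/2}$. Every node has depth at most $DH$, so each term of the sum in (15) is at least $e^{-2D}$. Therefore

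$$\kappa_{\rm dyn}\gtrsim s^{-1}M\delta^{-D/2}\asymp s^{-1-D-D(D-1)/4}=s^{-1-D(D+3)/4}.$$

*Two agents per constraint.* Let $H$ be the largest integer with $81^{2DH}R\le M/8$. Then $H\asymp\log(1/s)$ for small $s$, and the network again fits in the lattice. Keep all source cells, but use only the brake cell of the root.

Give a hub or rod agent the velocity $\vartheta^{\,l-DHR}$, where $l$ is its distance from $h_0$ along the rods. These velocities lie in $[1,81^{DH}]$, and they increase by the factor $1/\vartheta$ at each step toward $h_0$. We may therefore connect the source roots, hubs and rods by gears alone.

Each source cell supplies $M/4$, while the hub and rod of the same node retain at most $M/8$. All transmitted powers are thus positive, and $h_0$ sends $J_0\ge(H+1)^DM/8$ to its brake cell. As in (16), Lemma 6.1 gives

$$\kappa_{\rm dyn}^{(2)}\ge\sqrt{MJ_0}/\sigma\gtrsim s^{-(D+1)}\log^{D/2}(1/s).\qquad∎$$

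There is no gap in dimension one. On paths with at least $1/s$ agents, Theorems 4.2 and 5.1 show that all three thresholds have order $s^{-2}$. On graphs of exponential growth, the gap can be unbounded at a fixed margin.

**Theorem 6.4** (Exactness without anytime feasibility)**.** *For every $\varepsilon>0$, there are a margin $s>0$ and a sequence of graphs of maximum degree five, with $n\to\infty$, along which*

$$\sup\kappa_{\rm stat}<\infty,\qquad\kappa_{\rm dyn}\ge n^{1/2-\varepsilon}.$$

*The exponent $1/2$ cannot be increased, since $\kappa_{\rm dyn}\le\sqrt{n\kappa_{\rm stat}/s}$ on every graph.*

*Proof.* Let $Q$ be the complete binary tree of height $R$. Then $\delta\to0$ as $s\to0$. Fix $s$ so small that $\Lambda\delta\le1/2$ and $2(1-\Lambda\delta)>2^{1-2\varepsilon}$.

Let $\mathcal T$ be the complete binary tree of height $H$, and take $\mathcal G=\mathcal N(\mathcal T,Q)$. This graph has maximum degree five. The number of agents per node is bounded independently of $H$, so $n=O(2^H)$. The sum in (15) is at least $(2(1-\Lambda\delta))^H$. Hence $\kappa_{\rm dyn}\ge n^{1/2-\varepsilon}$ for large $H$.

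If two nodes are at distance $l$ in $\mathcal T$, any path between their agents traverses at least $l-2$ rods from hub to hub. It therefore has length at least $R(l-2)$. At most $2^{l+1}$ nodes lie at distance $l$ from a given node, and $\theta^R\le e^{-2sR}\le e^{-1}$. The sum in (7) is thus bounded by a constant independent of $H$ times $\sum_l(2/e)^l<\infty$.

Finally, $\|r\|_2\le\|\xi\|_2\le\sqrt n$ in any decomposition (5). Lemma 4.1(i), Cauchy–Schwarz and (7) give $\nu_k\le s^{-1}\sqrt{s\kappa_{\rm stat}}\,\sqrt n$. ∎

By Theorem 5.3, this separation cannot occur with pairwise constraints.

## VII. Conclusions

We have compared the penalty parameter that gives the correct minimizers with the one that keeps the penalized dynamics feasible, in the worst case over a normalized class of inequality-constrained network problems. The first is given exactly by a growth series of the graph. For every fixed margin, the second is bounded independently of the network size under polynomial growth. On lattices of dimension at least two, it exceeds the first by a factor of order $s^{-D(D-1)/4}$ once three agents may share a constraint. The constants have not been optimized. For problems with equality constraints, our size-independent bound holds only on finite time intervals, and we leave open whether it can be made uniform in time.
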